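# Random Clifford+T distributions are pseudorandom and hard to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardness results for learning the output distributions of quantum circuits usually concern specially built circuits or restricted learners. We treat typical circuits and arbitrary efficient learners. In our circuits, $t$ $T$-gates alternate with uniformly random $n$-qubit Clifford operations, where $t\to\infty$ may be as large as any polynomial in $n$. We assume that learning parities with noise is hard at some inverse-polynomial noise rate. Then the best efficient test distinguishes polynomially many samples of such a circuit from uniform strings with advantage $2^{-\Theta(t)}$, up to negligible terms. This holds although the output distribution is at total variation distance about $1/e$ from uniform. It follows that every efficient density modelling algorithm fails on almost all circuits. Under the subexponential form of the assumption, and for $\omega(\log n)\le t\le n^{\Omega(1)}$, no efficient algorithm learns a generator that is noticeably better than a source of uniform bits. The proofs rest on a classical theorem: a secret linear map makes any sufficiently spread distribution pseudorandom, even if its probabilities cannot be computed.

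---

Can one learn the output distribution of a quantum circuit from its samples? In the framework of Kearns et al. [1], Hinsche et al. [2] showed that Clifford distributions are efficiently learnable, and that one $T$-gate makes density modelling as hard as learning parities with noise (LPN). They also showed that generative modelling is hard for circuits that compute pseudorandom functions. Both lower bounds use circuits designed to carry a cryptographic problem, and Ref. [2] asks what happens on average.

Nietner et al. [3] answered this for random brickwork circuits when the learner makes only statistical queries. Such bounds need not extend to learners that see individual samples, as the Clifford example of Ref. [2] shows. For unrestricted learners, the hardness of learning random circuits has been proposed as a cryptographic assumption in its own right [4].

In this work we derive average-case hardness from a standard assumption, for random $T$-doped Clifford circuits. Ensembles of this kind interpolate between Clifford and Haar-random unitaries [5], and doped circuits with a different layout are used in sampling experiments [6]. We first prove that the samples of a typical circuit are pseudorandom. We then prove hardness of density modelling and of generative modelling. To our knowledge, these are the first such results, with sample access and under a standard assumption, for a natural ensemble of random circuits over a universal gate set.

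The form of the data matters. Given quantum access, typical doped states and unitaries can be learned efficiently at $T$-counts far above $\log n$ [7, 8].

***Setting.*** — Write $P_U(x)=|\langle x|U|0^n\rangle|^2$, and let $\mathcal U$ be the uniform distribution on $\mathbb F_2^n$. The ensemble $\mathcal E(n,t)$ consists of the circuits

$$U=C_t\,T\,C_{t-1}\cdots C_1\,T\,C_0 .$$

Here the $C_i$ are independent uniformly random Clifford unitaries, and $T=\mathrm{diag}(1,e^{i\pi/4})$ acts on the first qubit. Each $C_i$ has a nearest-neighbour circuit of depth $O(n)$ on a line [9]. Throughout, $t=t(n)$ is polynomially bounded.

An *evaluator* for a distribution $Q$ is an efficient algorithm computing $x\mapsto Q(x)$. A *generator* is an efficient algorithm sampling from $Q$.

**Problem 1 (Average-case distribution learning).** A circuit $U\sim\mathcal E(n,t)$ is drawn and kept hidden. Given independent samples from $P_U$, output a classical description of an evaluator, or of a generator, for some $Q$ with $\mathrm{TV}(P_U,Q)\le\varepsilon$.

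We use the decision form of low-noise LPN.

**Assumption ($\mathrm{LPN}_\alpha$, for a constant $0<\alpha<1$).** Let $s\in\mathbb F_2^\lambda$ be uniform. Take polynomially many independent pairs $(a,\,s\cdot a+e)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(\lambda^{-\alpha})$. No family of polynomial-size circuits distinguishes them from uniform pairs with non-negligible advantage. The subexponential form $\mathrm{LPN}_{\alpha,\kappa}$, for $0<\kappa<1$, says the same of circuits of size $2^{\lambda^\kappa}$.

Any one value $\alpha>0$ suffices for us, however small. The value $\alpha=1/2$ is the noise regime of Alekhnovich's cryptosystem [10]. Known attacks are consistent with every $\kappa<1-\alpha$. The assumption is stronger than the constant-noise one in Ref. [2]. Our results apply to classical algorithms if it is made for classical circuits, and to quantum algorithms if it is made for quantum circuits.

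***Scrambling a spread distribution.*** — The ensemble $\mathcal E(n,t)$ is unchanged if we append the Clifford operation $|x\rangle\mapsto|Mx\rangle$, for any $M\in\mathrm{GL}_n(\mathbb F_2)$. We hide the LPN secret in $M$.

Put $\beta=\alpha/4$, and let $d=d(n)\le n$ tend to infinity. We call a distribution $P$, or its density $g=2^nP$, *$d$-spread* if:

- **(S1)** $g$ is a function of at most $d$ linear forms in $x$;
- **(S2)** $g\le n^\beta$ everywhere;
- **(S3)** $g(x)<d^{-\beta}$ for at most a fraction $20d^{-\beta}$ of all $x$.

For $d=n$ the first condition is empty. We place no computational condition on $P$.

**Theorem 1.** *Assume $\mathrm{LPN}_\alpha$. Let $x_1,\dots,x_m$ be $m=\mathrm{poly}(n)$ independent samples from a $d$-spread distribution, and let $M\in\mathrm{GL}_n(\mathbb F_2)$ be uniform. Then $(Mx_1,\dots,Mx_m)$ is computationally indistinguishable from $\mathcal U^{\otimes m}$.*

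*Proof (sketch):* Split a sample as $(a,u)$, where $u$ has $O(\log d)$ bits. The shear $(a,u)\mapsto(a,u+s\cdot a)$ turns it into a noisy linear equation in $s$, with noise $u$. Two obstacles separate this from ordinary LPN.

First, some noise values may have probability zero, and such structure can make the problem easy [11]. We identify the range of $u$ with a finite field and multiply LPN samples by field elements. The multipliers are chosen so that every pattern of few errors misses the improbable values. An exact deconvolution then produces the required noise.

Second, the law of $u$ given $a$ may be intractable. But the reduction needs only $O(\log n)$ bits of guidance per sample, and these depend only on $a$. Leakage simulation [13, 14] supplies an efficient substitute.

Thus $g$ is indistinguishable from its average over $u$. We repeat until every direction has been averaged. ∎

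The closest earlier reduction we know is that of Golowich, Moitra and Rohatgi [12]. It handles small batches of LPN samples whose noise bits all have conditional probabilities close to $1/2$.

***Pseudorandomness of Clifford+T distributions.*** — Our main result determines how well the samples of a random circuit can be told apart from noise.

**Theorem 2.** *Assume $\mathrm{LPN}_\alpha$, let $t\to\infty$, and draw $U\sim\mathcal E(n,t)$. Every efficient test that receives polynomially many samples distinguishes $P_U$ from $\mathcal U$ with advantage at most*

$$2^{-t/10}+\mathrm{negl}(n).$$

*Conversely, for $1\le t<n$, an efficient classical test unconditionally achieves advantage $2^{-t-3}-\mathrm{negl}(n)$.*

*Proof (sketch):* The moments of $2^nP_U(x)$ approach those of the exponential, or Porter–Thomas, law at rate $(3/4)^{\min(t,n)}$. So a typical $P_U$ is negligibly close to a spread distribution, and Theorem 1 applies. For the converse, the samples satisfy an exact parity constraint with probability at least $2^{-t-3}$. ∎

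Under the assumption, the samples are therefore pseudorandom exactly when $t=\omega(\log n)$. This is a computational effect: the same moment estimate gives $\mathrm{TV}(P_U,\mathcal U)=1/e+o(1)$ for typical $U$.

***Hardness of learning evaluators.*** — A good evaluator assigns higher probability to unseen data than to noise. This gives a test, so Theorem 2 limits density modelling.

**Theorem 3.** *Assume $\mathrm{LPN}_\alpha$, let $t\to\infty$, and fix $\varepsilon<1/(2e)$. Every efficient algorithm solves Problem 1 with an evaluator with probability at most $2^{1-t/10}+\mathrm{negl}(n)$.*

*Proof (sketch):* Compare how often $Q(x)>2^{-n}$ on fresh samples and on uniform strings. ∎

***Hardness of learning generators.*** — A generator cannot be checked in this way. Indeed, by Theorem 2, even a perfect generator looks like a source of uniform bits. We instead use a stronger form of Theorem 1, in which the test is told almost all of $M$.

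**Theorem 4.** *Assume $\mathrm{LPN}_{\alpha,\kappa}$. Let $t=\omega(\log n)$ and $t\le n^{\kappa'}$ for a constant $\kappa'<\kappa$. Suppose an efficient algorithm receives samples from $P_U$, where $U\sim\mathcal E(n,t)$, and outputs a generator for $Q$. Then for every polynomial $q$, except with negligible probability,*

$$\mathrm{TV}(P_U,Q)\ \ge\ \mathrm{TV}(P_U,\mathcal U)-\frac1{q(n)} .$$

*In particular, for every constant $\varepsilon<1/e$, it solves Problem 1 with negligible probability.*

*Proof (sketch):* A generator that beats $\mathcal U$ must be biased along one of at most $2^t$ hidden parities, even after its frequently repeated outputs are discarded. We reveal all but $O(\log n)$ rows of $M^{-1}$, in a suitable basis. With inverse-polynomial probability the biased parity is among those revealed, and its bias can be measured in time $2^{O(t)}$. Yet LPN makes this situation indistinguishable from one in which the data are too close to uniform to support any such bias. ∎

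The theorem covers generators of any form, including quantum circuit Born machines trained by any efficient method.

***Conclusions.*** — Under low-noise LPN, hardness of distribution learning is the typical behaviour of doped Clifford circuits. For evaluators it holds at every growing polynomial $T$-count. This range includes both classically simulable circuits and circuits that are believed hard to simulate.

Three questions remain open. First, Theorem 4 stops below linear $T$-count, because its test takes time $2^{O(t)}$. Second, our deconvolution needs a vanishing noise rate, and we do not know whether constant-noise LPN suffices. Third, Haar-random brickwork circuits lack the linear symmetry that we use, so they are not covered.

## Appendix A: Preliminaries

All objects depend on $n$, which is taken sufficiently large. The symbol $\log$ denotes the binary logarithm. Tests are non-uniform circuits with classical advice. Learners and their output programs are stopped at a fixed polynomial time bound, so they can be run on any data. We ignore exponentially small errors due to finite precision.

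A *density* is a function $g:\mathbb F_2^n\to[0,\infty)$ with $\mathbf E_x\,g(x)=1$. We identify it with the distribution $2^{-n}g$. For $c\in\mathbb F_2^n$ and a subspace $V$, put

$$\hat g(c)=\mathbf E_x\,g(x)(-1)^{c\cdot x},\qquad g_V(x)=\mathbf E_{v\in V}\,g(x+v).$$

The Fourier transform of $g_V$ equals $\hat g$ on $V^\perp$ and vanishes elsewhere. Condition (S1) says that $\hat g$ is supported on a subspace $J$ of dimension at most $d$. Equivalently, $g$ is invariant under shifts by $J^\perp$.

**Definition 1 (View).** Fix $m=\mathrm{poly}(n)$. Given a density $g$ and a subspace $W$, draw $M\in\mathrm{GL}_n(\mathbb F_2)$ uniformly and $x_1,\dots,x_m\sim g$ independently. Then $\mathrm{View}(g,W)$ consists of $Mx_1,\dots,Mx_m$ together with the linear map $z\mapsto M^{-1}z+W$ into $\mathbb F_2^n/W$.

We always use LPN with

$$\lambda=\lfloor n/\log^2n\rfloor,\qquad \eta=\lambda^{-\alpha}\le n^{-0.9\alpha}.$$

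Under $\mathrm{LPN}_\alpha$, the symbol $\approx$ means that polynomial-size circuits have negligible distinguishing advantage. Under $\mathrm{LPN}_{\alpha,\kappa}$, it means the same for circuits of size $2^{o(\lambda^\kappa)}$. Appendices B and C hold with either reading.

## Appendix B: Useful reductions

The first lemma is a form of leakage simulation [13, 14], proved by multiplicative weights as in Ref. [15]. We include the proof to show that it covers quantum tests.

**Lemma 2 (Leakage simulation).** *Let $(X,Z)$ be a random pair of strings, where $Z$ takes values in a set of size $q\ge2$. Let $\mathcal D$ be a randomized or quantum circuit of size $S$ whose input is a classical string $\omega$ and $R$ such pairs. For every $\varepsilon\in(0,1)$ there is a circuit $H$ of the same type, of size $\mathrm{poly}(S,R,q,1/\varepsilon)$, such that for every $\omega$,*

$$\big|\Pr[\mathcal D(\omega,(X_i,Z_i)_{i\le R})=1]-\Pr[\mathcal D(\omega,(X_i,H(X_i))_{i\le R})=1]\big|\le\varepsilon .$$

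*Here the pairs $(X_i,Z_i)$ are independent copies of $(X,Z)$, and the runs of $H$ are independent.*

*Proof:* Consider all tests $\phi(x,z)$ obtained from $\mathcal D$ or its negation by fixing every input except one pair. By a hybrid argument, it suffices to find $H$ such that

$$\mathbf E\,\phi(X,Z)-\mathbf E\,\phi(X,H(X))\le\varepsilon/R\quad\text{for all such }\phi. \tag{1}$$

We use the following property of the exponential-weights rule with horizon $j_0$ [16]. From reward vectors $b_1,\dots,b_{j-1}\in\{0,1\}^q$ it computes a distribution $p_j$, and for all reward sequences and all $z$,

$$\sum_{j\le j_0}\big(b_j(z)-\langle p_j,b_j\rangle\big)\le\sqrt{j_0\ln q}. \tag{2}$$

Take $j_0=\lceil (R/\varepsilon)^2\ln q\rceil$. Given tests $\phi_1,\dots,\phi_{j-1}$, define $H_j(x)$ as follows. Run $\phi_i(x,z)$ once for every $i<j$ and every $z$, call the outcome $b_i(z)$, and sample from $p_j$. If $H_j$ violates (1), let $\phi_j$ be a violating test.

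Suppose that $H_1,\dots,H_{j_0}$ all violate (1). Average (2) over $(x,z)\sim(X,Z)$ and over independent runs of the tests. This gives $j_0\varepsilon/R<\sqrt{j_0\ln q}$, which contradicts the choice of $j_0$. ∎

The next lemma turns rare errors into a prescribed noise law, which may have zeros.

**Lemma 3 (Deconvolution).** *Let $\mathbb F$ be a finite field. Let $\xi$ be an $\mathbb F$-valued random variable with support $\Xi$, and put $p=\Pr[\xi\ne0]$. Let $h:\mathbb F\to[0,\Gamma]$, let $0<\gamma\le\Gamma$, and put $B=\{u:h(u)<\gamma\}$. Suppose that*

$$4|\Xi||B|\le|\mathbb F|\qquad\text{and}\qquad p\le\gamma/(8\Gamma).$$

*Then there are weights $\mu(b,r)\ge0$ on $\mathbb F\times\mathbb F^*$ such that*

$$h(u)=\sum_{b,r}\mu(b,r)\Pr[b+r\xi=u]\quad\text{for all }u.$$

*Proof:* The case $p=0$ is immediate. Call $r\in\mathbb F^*$ *safe for $b$* if $b+r\zeta\notin B$ for all $\zeta\in\Xi\setminus\{0\}$. At most $|\Xi||B|$ values of $r$ are unsafe. So at least $|\mathbb F|-1-|\mathbb F|/4\ge|\mathbb F|/4$ are safe.

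Let $K(b,\cdot)$ be the law of $b+r\zeta$, where $r$ is uniform among the values safe for $b$, and $\zeta$ is $\xi$ conditioned to be nonzero. The stochastic matrix $K$ has entries at most $4/|\mathbb F|$, and its columns indexed by $B$ vanish. Regard $h$ as a row vector. For every $j\ge1$, the vector $hK^j$ vanishes on $B$ and has entries in $[0,4\Gamma]$.

Since $p\le1/8$, we may define

$$\nu=\frac1{1-p}\sum_{j\ge0}\Big(\frac{-p}{1-p}\Big)^jhK^j,\qquad\text{so that}\qquad(1-p)\nu+p\,\nu K=h .$$

On $B$ we have $(1-p)\nu=h\ge0$. Outside $B$,

$$(1-p)\nu\ge\gamma-\frac{4\Gamma p}{1-2p}\ge\gamma-8\Gamma p\ge0 .$$

Define $\mu(b,\cdot)$ by dividing $\nu(b)$ equally among the values safe for $b$. ∎

We can now average a density over a small subspace without being detected.

**Lemma 4 (Averaging reduction).** *Let $V$ be a subspace of dimension $1\le k\le3\log n$, and let $g\le n^\beta$ be a density. Suppose that in every coset of $V$, at most a fraction $\delta$ of the points satisfy $g<n^{-\beta}/2$. Suppose also that $\delta(k^2+1)^w\to0$ for every fixed $w$. Then*

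$$\mathrm{View}(g,V)\approx\mathrm{View}(g_V,V).$$

*Proof:* Suppose a circuit $\mathcal D_0$ has advantage $\varepsilon\ge1/\mathrm{poly}(n)$ for infinitely many $n$. Since $k^2\eta\le n^{-0.8\alpha}$, we can fix a constant $w$ with $m(k^2\eta)^{w+1}\le\varepsilon/10$.

Let $\mathbb F=\mathbb F_{2^k}$, with basis $\theta_1,\dots,\theta_k$ over $\mathbb F_2$. Choose linear coordinates

$$(a,a',u)\in\mathbb F^\lambda\times\mathbb F_2^{\,n-k(\lambda+1)}\times\mathbb F$$

on $\mathbb F_2^n$ in which $V=\{(0,0,u)\}$. Write $X=(a,a')$. For $s\in\mathbb F^\lambda$, the shear $\sigma_s(X,u)=(X,u+s\cdot a)$ is linear and invertible, and it acts trivially modulo $V$.

*Step 1: equations over $\mathbb F$.* Consider samples that carry $k$ labels for the same vector in $\mathbb F_2^\lambda$. In the *real case*, the labels come from independent LPN secrets $s_1,\dots,s_k$ with independent errors. In the *null case*, they are uniform. By a hybrid argument over the secrets, advantage $\varepsilon'$ between these cases gives advantage $\varepsilon'/k$ against LPN.

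Take $k$ such samples $(a_i,y_{i1},\dots,y_{ik})$ and a uniform $r\in\mathbb F^*$. Set

$$a=r\sum_i\theta_ia_i,\qquad y=r\sum_{i,j}\theta_i\theta_jy_{ij},$$

and append a uniform $a'$ to form $X$. Then $X$ is uniform and independent of $r$. In the null case, $y$ is uniform and independent of $(X,r)$. In the real case, writing $e_{ij}$ for the errors,

$$y=s\cdot a+r\xi,\qquad s=\sum_j\theta_js_j,\qquad \xi=\sum_{i,j}e_{ij}\theta_i\theta_j,$$

and $s,X,r,\xi$ are independent. We call $(X,r,y)$ a *trial*.

*Step 2: shaping the noise.* Let $\xi'$ be $\xi$ conditioned on at most $w$ of the $e_{ij}$ being nonzero. Its support has size at most $(k^2+1)^w$. Moreover,

$$\Pr[\xi'\ne0]\le k^2\eta,\qquad \mathrm{TV}(\xi,\xi')\le(k^2\eta)^{w+1}.$$

For each $X$, apply Lemma 3 to $\xi'$ and $h=g(X,\cdot)$, with $\Gamma=n^\beta$ and $\gamma=n^{-\beta}/2$. Its hypotheses hold because $4\delta(k^2+1)^w\le1$ and $k^2\eta\le n^{-\alpha/2}/16$. We obtain weights $\mu_X$ of total mass $\sum_ug(X,u)\le2^k\Gamma$.

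Given $X$, let $Z=(b,r')$ with probability $\mu_X(b,r')/(2^k\Gamma)$, and let $Z=\bot$ otherwise. *Keep* the trial if $Z=(b,r')$ with $r'=r$, and in that case output $(X,y+b)$. A trial is kept with probability

$$\frac1{(2^k-1)\Gamma}\ge n^{-4}.$$

So $R=\mathrm{poly}(n)$ trials give $m$ outputs, except with probability $2^{-n}$. We use the first $m$.

Consider the real case with $\xi'$ in place of $\xi$. The probability of keeping a trial and producing $\sigma_s(X,u)$ is

$$\frac{2^{k-n}}{2^k-1}\sum_{b,r}\frac{\mu_X(b,r)}{2^k\Gamma}\Pr[b+r\xi'=u]=\frac{2^{-n}g(X,u)}{(2^k-1)\Gamma}.$$

The outputs are therefore $\sigma_sx_1,\dots,\sigma_sx_m$, with independent $x_i\sim g$. Whether a trial is kept does not depend on its noise. So restoring $\xi$ changes the joint law of the outputs by at most $\varepsilon/10$.

In the null case, the outputs have the same marginal on $X$ and a uniform last coordinate. They are thus independent samples from $g_V$.

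*Step 3: producing the view.* Draw a uniform $M'\in\mathrm{GL}_n(\mathbb F_2)$. Give $\mathcal D_0$ the outputs multiplied by $M'$, together with the map $z\mapsto M'^{-1}z+V$. In the null case this is $\mathrm{View}(g_V,V)$. In the real case, $M=M'\sigma_s$ is uniform, and $M^{-1}z+V=M'^{-1}z+V$. So we obtain $\mathrm{View}(g,V)$, up to the errors above.

*Step 4: efficiency.* The only inefficient operation is drawing $Z$ given $X$. This variable takes at most $4^k\le n^6$ values.

Let $\omega$ record which case holds, the secret $s$, and for every trial its multiplier $r$ and its noise $\xi$ or uniform label $y$. Then $\omega$ is independent of the pairs $(X_i,Z_i)$. The whole experiment is a circuit in $\omega$ and these pairs, of size $\mathrm{poly}(n)+|\mathcal D_0|$.

Apply Lemma 2 to this circuit with error $\varepsilon/10$. It gives a single circuit $H$ that can replace the draws of $Z$ in both cases. The resulting procedure needs only the trials, and its advantage is at least $\varepsilon/2$.

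We have built an LPN distinguisher with advantage $\varepsilon/(2k)$. It uses $\mathrm{poly}(n)$ samples and has size $\mathrm{poly}(n,|\mathcal D_0|)$. This contradicts the assumption. ∎

## Appendix C: Proof of Theorem 1

Let $g$ be $d$-spread, let $J$ be as in Appendix A, and put $B=\{x:g(x)<d^{-\beta}\}$. Call a subspace $V$ *balanced* if $\dim V\le\lceil2\log d\rceil$ and $B$ occupies at most a fraction $801d^{-\beta}$ of every coset of $V$.

We find balanced subspaces with the exponential potential that Ref. [17] uses to analyse linear hashing.

**Lemma 5.** *Let $c\in J$, possibly $c=0$, and let $k=\lceil2\log d\rceil$. If $v_1,\dots,v_k$ are independent and uniform in $c^\perp$, their span is balanced with probability at least $4/5$.*

*Proof:* Let $\Omega$ be one of the at most two cosets of $c^\perp$. By (S3), $B$ occupies at most a fraction $40d^{-\beta}$ of $\Omega$. Define

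$$N_i(x)=\#\Big\{I\subseteq\{1,\dots,i\}:x+\sum_{j\in I}v_j\in B\Big\},\qquad\Phi_i=\mathbf E_{x\in\Omega}\,e^{N_i(x)}\ge1 .$$

We have $N_{i+1}(x)=N_i(x)+N_i(x+v_{i+1})$. The points $x$ and $x+v_{i+1}$ are independent and uniform in $\Omega$, so

$$\mathbf E[\Phi_{i+1}\mid v_1,\dots,v_i]=\Phi_i^2 .$$

Jensen's inequality gives $\mathbf E\ln\Phi_k\le2^k\ln\Phi_0\le80d^{-\beta}2^k$. By Markov's inequality, $\ln\Phi_k\le800d^{-\beta}2^k$ with probability at least $9/10$.

The function $N_k$ is invariant under $J^\perp\subseteq c^\perp$. So its maximum on $\Omega$ is attained on at least a fraction $2^{-d}$ of $\Omega$. Hence

$$\max_{x\in\Omega}2^{-k}N_k(x)\le2^{-k}(\ln\Phi_k+d)\le801d^{-\beta}.$$

Now $2^{-k}N_k(x)$ is the fraction of $x+\mathrm{span}(v_1,\dots,v_k)$ that lies in $B$. A union bound over $\Omega$ finishes the proof. ∎

**Lemma 6.** *If $g$ is $d$-spread and $W$ contains a balanced subspace, then $\mathrm{View}(g,W)\approx\mathrm{View}(g_W,W)$.*

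*Proof:* The map $M^{-1}$ modulo any subspace of $W$ determines $M^{-1}$ modulo $W$. So Lemma 4, applied to a subspace of $W$, also compares views modulo $W$.

Let $V\subseteq W$ be balanced. Every point with $g<n^{-\beta}/2$ lies in $B$. Also $d^{-\beta}(\log d)^{2w}\to0$ for each fixed $w$. Thus Lemma 4 lets us replace $g$ by $g_V$. If $V=0$, this step is unnecessary.

Balancedness gives

$$n^{-\beta}/2\le(1-801d^{-\beta})\,d^{-\beta}\le g_V\le n^\beta ,$$

and further averaging preserves these bounds. Extend $V$ to $W$ one vector at a time. At each step, apply Lemma 4 to the current density and the line spanned by the new vector, with $k=1$ and $\delta=0$. There are at most $n$ steps, so the total advantage is negligible. ∎

*Proof of Theorem 1:* A balanced subspace exists by Lemma 5 with $c=0$. Apply Lemma 6 with $W=\mathbb F_2^n$, for which $g_W=1$. ∎

## Appendix D: Proof of Theorem 2

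Write $g_U=2^nP_U$ and $\tau=\min(t,n)$. Convergence of doped circuits to Haar moments and to Porter–Thomas statistics is known [5, 19]. We derive the estimate we need from the following theorem of Gross, Nezami and Walter [18], which is restated in Ref. [5, Sec. II B].

For $(x,y)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$, let $\mathrm{wt}(x,y)=|x|-|y|$ be the difference of the Hamming weights. Let $\Sigma_\ell$ be the set of $\ell$-dimensional subspaces $\Lambda\subseteq\mathbb F_2^{2\ell}$ that contain the all-ones vector and satisfy $\mathrm{wt}\equiv0\pmod4$. Then $|\Sigma_\ell|\le2^{3\ell^2}$. For $n\ge\ell-1$, the operators

$$R_\Lambda=\Big(\sum_{(x,y)\in\Lambda}|x\rangle\langle y|\Big)^{\otimes n},\qquad\Lambda\in\Sigma_\ell,$$

form a basis of the commutant of $\{C^{\otimes\ell}:C\text{ Clifford}\}$. The graphs of coordinate permutations belong to $\Sigma_\ell$, and they give the permutations of the $\ell$ copies.

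**Lemma 7.** *Let $a_\Lambda=\mathbf E_{z\in\Lambda}(-1)^{\mathrm{wt}(z)/4}$. Then $a_\Lambda=1$ if $\Lambda$ is the graph of a coordinate permutation, and $|a_\Lambda|\le3/4$ otherwise.*

*Proof:* The first claim is clear. For vectors $z_i\in\Lambda$, let $z_I$ be the coordinatewise product of those with $i\in I$. For bits $\epsilon_i$, inclusion–exclusion gives

$$\mathrm{wt}\Big(\sum_i\epsilon_iz_i\Big)=\sum_{I\ne\emptyset}(-2)^{|I|-1}\,\mathrm{wt}(z_I)\prod_{i\in I}\epsilon_i . \tag{3}$$

The left side is always divisible by $4$. By induction on $|I|$, so is every coefficient on the right. The coefficients with $|I|\ge4$ are divisible by $8$. Hence $f=\mathrm{wt}/4\bmod2$ is a polynomial of degree at most three on $\Lambda$, with $f(0)=0$.

A nonzero Boolean polynomial of degree at most three equals $1$ on at least $1/8$ of its domain. If $f\neq0$, this applies to both $f$ and $1+f$, and so $|a_\Lambda|\le3/4$.

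If $f=0$, every coefficient in (3) is divisible by $8$. Then $\mathrm{wt}(zz')$ and $\mathrm{wt}(zz'z'')$ are even for all $z,z',z''\in\Lambda$. The first fact and the dimension give $\Lambda=\Lambda^\perp$. The second gives $zz'\in\Lambda^\perp=\Lambda$.

So $\Lambda$ is a unital subalgebra of $\mathbb F_2^{2\ell}$. It is therefore spanned by the indicators of a partition of the $2\ell$ coordinates into $\ell$ nonempty blocks. Each block has $\mathrm{wt}\equiv0\pmod4$ and so has at least two elements. Thus each has exactly two, one in $x$ and one in $y$. This makes $\Lambda$ the graph of a permutation. ∎

**Lemma 8 (Moments).** *For $\ell\le2n^{1/4}$ and any $x_1,\dots,x_\ell\in\mathbb F_2^n$,*

$$\Big|\mathbf E_U\prod_{i}g_U(x_i)-\#\{\pi\in S_\ell:x_{\pi(i)}=x_i\text{ for all }i\}\Big|\le2^{7\ell^2}(3/4)^\tau .$$

*Proof:* Put $N=|\Sigma_\ell|$. Let $\mathcal T$ denote conjugation by the $T$-gate in each of the $\ell$ copies. Using the Hilbert–Schmidt inner product, define the $N\times N$ matrices

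$$G_{\Lambda\Lambda'}=2^{-n\ell}\langle R_\Lambda,R_{\Lambda'}\rangle=\big(|\Lambda\cap\Lambda'|/2^\ell\big)^n,\qquad A_{\Lambda\Lambda'}=2^{-n\ell}\langle R_\Lambda,\mathcal TR_{\Lambda'}\rangle .$$

The operators $R_\Lambda$ have entries in $\{0,1\}$, and $\mathcal T$ multiplies entries by phases. So $|A_{\Lambda\Lambda'}|\le G_{\Lambda\Lambda'}\le2^{-n}$ off the diagonal. On the diagonal, $G_{\Lambda\Lambda}=1$ and $A_{\Lambda\Lambda}=a_\Lambda$.

Averaging over a Clifford unitary is the orthogonal projection onto the span of the $R_\Lambda$. Also $\langle0|R_\Lambda|0\rangle=1$. With $|\mathbf x\rangle=|x_1\rangle\cdots|x_\ell\rangle$ and $\mathbf 1$ the all-ones vector, it follows that

$$\mathbf E_U\prod_ig_U(x_i)=\sum_\Lambda\langle\mathbf x|R_\Lambda|\mathbf x\rangle\,\big[(G^{-1}A)^tG^{-1}\mathbf 1\big]_\Lambda . \tag{4}$$

Let $\rho=N2^{-n}$, which is exponentially small. In operator norm, $\|G^{-1}-I\|\le2\rho$ and $\|G^{-1}A-\mathrm{diag}(a)\|\le4\rho$. Hence

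$$\|(G^{-1}A)^tG^{-1}-\mathrm{diag}(a)^t\|\le(1+4\rho)^{t+1}-1\le8(t+1)\rho .$$

So (4) is within $8(t+1)N\rho$ of $\sum_\Lambda\langle\mathbf x|R_\Lambda|\mathbf x\rangle a_\Lambda^t$. The permutations contribute the stated count to this sum. By Lemma 7, the other terms contribute at most $N(3/4)^t$ in absolute value. The total error is at most $2N^2(3/4)^\tau$. ∎

**Lemma 9 (Typical circuits).** *Let $t\to\infty$. Except with probability $2^{-t/10}+\mathrm{negl}(n)$ over $U$, there is a $\tau$-spread density $g$ such that*

$$\mathrm{TV}(g,g_U)\le\mathrm{negl}(n),\qquad\mathrm{TV}(g,\mathcal U)=\tfrac1e+o(1),\qquad\max_{c\ne0}|\hat g(c)|\le2^{-\tau/20}+\mathrm{negl}(n).$$

*The error terms do not depend on $U$. We call such circuits typical.*

*Proof:* *Empirical moments.* Let $D=\lfloor\tau^\beta/3\rfloor$ and $m_j=\mathbf E_x\,g_U(x)^j$. For $1\le j\le2D$, apply Lemma 8 with $\ell=j$ and $\ell=2j$. Two uniform points coincide with probability $2^{-n}$, so

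$$\mathbf E_U(m_j-j!)^2\le2^{O(\sqrt\tau)}(3/4)^\tau\le2^{-0.4\tau}.$$

Thus, except with probability $2D\cdot2^{-\tau/5}$,

$$|m_j-j!|\le2^{-\tau/10}\quad\text{for all }j\le2D. \tag{5}$$

Assume (5). The exponential law is determined by its moments $j!$. So the law of $g_U(x)$, for uniform $x$, converges to it, with bounded second moments. Consequently

$$\mathrm{TV}(g_U,\mathcal U)\to\tfrac12\int_0^\infty|z-1|e^{-z}\,dz=1/e .$$

*Small values.* The Laguerre polynomials $L_i(z)=\sum_j\binom ij(-z)^j/j!$ are orthonormal for the weight $e^{-z}$ on $[0,\infty)$. Put $p=D^{-1}\sum_{i<D}L_i$. Then $\int p^2e^{-z}dz=1/D$, and the absolute values of the coefficients of $p^2$ sum to at most $4^D$.

For $0\le z\le1/(3D)$ and $i<D$, we have $|L_i(z)-1|\le(1+z)^i-1<1/2$. So $p\ge1/2$ on this interval, which contains $[0,\tau^{-\beta}]$. By (5),

$$\Pr_x[g_U(x)<\tau^{-\beta}]\le4\,\mathbf E_x\,p(g_U(x))^2\le4\big(D^{-1}+4^D2^{-\tau/10}\big)\le20\tau^{-\beta}.$$

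This is (S3).

*Linear forms.* Condition (S1) is empty if $t\ge n$, so let $t<n$. At least half of a Pauli stabilizer group commutes with $Z_1$, and these elements survive a $T$-gate. So $U|0^n\rangle$ has a stabilizer group of size at least $2^{n-t}$.

A diagonal element of this group other than the identity would force $g_U$ to vanish on half of all strings, contradicting (S3). Hence the $X$-parts of the stabilizers are distinct. They form a subspace of dimension at least $n-t$, and $g_U$ is invariant under shifts by it. This is (S1).

*Fourier coefficients.* We have

$$\sum_c\hat g_U(c)^4=\mathbf E_{x_1+x_2+x_3+x_4=0}\prod_ig_U(x_i).$$

The four points are distinct except with probability $O(2^{-n})$. So Lemma 8 gives $\mathbf E_U\sum_{c\neq0}\hat g_U(c)^4=O((3/4)^\tau)$. Hence $\max_{c\ne0}|\hat g_U(c)|\le2^{-\tau/20}$, except with probability $O(2^{-\tau/5})$.

*Large values.* Let $\zeta_U=\mathbf E_x\max(g_U(x)-n^\beta/2,\,0)$. For each fixed $\ell$, Lemma 8 gives

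$$\mathbf E_U\,\zeta_U\le(2n^{-\beta})^{\ell-1}\,\mathbf E_U\,m_\ell=O(n^{-\beta(\ell-1)}).$$

So $\mathbf E_U\zeta_U$ is negligible. By Markov's inequality, $\zeta_U\le(\mathbf E_U\zeta_U)^{1/2}$ except with negligible probability.

Set $g=\min(g_U,n^\beta/2)/(1-\zeta_U)$. This density satisfies (S2), inherits (S1) and (S3), and is within total variation distance $\zeta_U$ of $g_U$. The failure probabilities sum to at most $2^{-\tau/10}+\mathrm{negl}(n)$. This proves the lemma, since $2^{-n/10}$ is negligible. ∎

*Proof of Theorem 2:* By invariance of the ensemble, we may draw $U$ and an independent uniform $M\in\mathrm{GL}_n(\mathbb F_2)$, and apply $M$ to the samples of $P_U$. For each $n$, fix the typical $U$ on which the given test has the greatest advantage, averaged over $M$. Replacing $g_U$ by the density of Lemma 9 changes this advantage negligibly. It is therefore negligible by Theorem 1. Atypical circuits contribute at most $2^{-t/10}+\mathrm{negl}(n)$.

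For the converse, let $1\le t<n$. Just before $C_t$, the state has $R=2^{n-t}-1$ distinct commuting nonidentity Pauli stabilizers. Up to signs, the Clifford group is transitive on nonidentity Paulis, and on ordered pairs of distinct commuting ones. So $C_t$ makes a given stabilizer diagonal with probability $1/(2^n+1)$. It makes two given ones diagonal with probability $1/((2^n+1)(2^{n-1}+1))$. By Bonferroni's inequality, at least one becomes diagonal with probability at least

$$\frac R{2^n+1}\Big(1-\frac R{2^n+2}\Big)\ge2^{-t-3}.$$

In that event all samples lie in an affine hyperplane, which Gaussian elimination detects. For $3n$ uniform strings this happens with probability at most $2^{1-2n}$. ∎

## Appendix E: Proof of Theorem 3

*Proof:* Put $\Delta=1/e-2\varepsilon>0$, and consider the following test. Run the learner on the first part of the data. Apply its output program to $n$ further samples and to $n$ fresh uniform strings. Accept if the frequency of values above $2^{-n}$ is larger in the first group by at least $\Delta/2$.

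If the data are uniform, the two groups are independent and identically distributed, given the program. By Hoeffding's inequality, the test accepts with probability $2^{-\Omega(n)}$.

Now suppose that $U$ is typical and that the learner outputs an evaluator for $Q$ with $\mathrm{TV}(P_U,Q)\le\varepsilon$. For $S=\{x:Q(x)>2^{-n}\}$,

$$P_U(S)-\mathcal U(S)\ge\mathrm{TV}(Q,\mathcal U)-\varepsilon\ge\mathrm{TV}(P_U,\mathcal U)-2\varepsilon=\Delta-o(1).$$

The test then accepts with probability $1-2^{-\Omega(n)}$.

So a learner with success probability $p$ gives advantage at least $p-2^{-t/10}-\mathrm{negl}(n)$. Theorem 2 bounds this advantage by $2^{-t/10}+\mathrm{negl}(n)$. ∎

## Appendix F: Proof of Theorem 4

*Proof:* Suppose the theorem fails for a learner that uses $m$ samples. Put $d=t$, so that $2^{-d}$ is negligible. As in the proof of Theorem 2, introduce $M$, fix a typical circuit, and replace its density by the $d$-spread density $g$ of Lemma 9.

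Let $P(z)=2^{-n}g(M^{-1}z)$. For some polynomial $q'$ and infinitely many $n$, the learner's output on samples from $P$ then satisfies

$$\mathrm{TV}(P,Q)\le\mathrm{TV}(P,\mathcal U)-1/q' \tag{6}$$

with probability at least $1/q'$. This probability is over $M$, the samples and the learner's randomness.

Run the generator once, and discard its output if that output reappears in $2^{8d}$ further runs. The probability of retaining $z$ is

$$Q^\circ(z)=Q(z)(1-Q(z))^{2^{8d}}\le2^{-8d}.$$

With $J$ as in Appendix A, define for $c\in J$

$$f(c)=\sum_zQ^\circ(z)(-1)^{c\cdot M^{-1}z}.$$

*Step 1: success forces a bias.* We claim that (6) implies $|f(c)|\ge2^{-2d}$ for some $c\in J\setminus\{0\}$. Suppose not, and let $S=\{z:P(z)>2^{-n}\}$. The indicator of $\{g>1\}$ has Fourier support in $J$, and its coefficients have absolute value at most one. Hence

$$Q^\circ(S)\le\mathcal U(S)+2^{-d}.$$

At most $2^{9d}$ points have $Q(z)>2^{-9d}$. By (S2), their total $P$-mass is at most $2^{9d-n}n^\beta\le2^{-d}$. Every other point satisfies $Q(z)-Q^\circ(z)\le2^{-d}Q(z)$. Therefore

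$$1-\mathrm{TV}(P,Q)=\sum_z\min(P(z),Q(z))\le1-P(S)+Q^\circ(S)+2\cdot2^{-d}\le1-\mathrm{TV}(P,\mathcal U)+3\cdot2^{-d}.$$

This contradicts (6).

*Step 2: choosing what to reveal.* Call a subspace $W$ *good* if it contains a balanced subspace and $\mathbf E_x\,g_W(x)^2\le1+1/m$. Let $W$ be spanned by

$$j=\lceil2\log d\rceil+\lceil\log(20mn^\beta)\rceil$$

independent uniform vectors. Note that $2^j=\mathrm{poly}(n)$.

Fix $c\in J\setminus\{0\}$ and condition on $c\in W^\perp$, an event of probability $2^{-j}$. The vectors are now independent and uniform in $c^\perp$. By Lemma 5, $W$ contains a balanced subspace with probability at least $4/5$.

Under the same conditioning, every $c'\notin\{0,c\}$ lies in $W^\perp$ with probability $2^{-j}$. By Parseval's identity, (S2) and Lemma 9,

$$\mathbf E_W\big[\mathbf E_x\,g_W(x)^2-1\big]\le\hat g(c)^2+2^{-j}n^\beta\le\frac1{10m}.$$

By Markov's inequality, $W$ is good with conditional probability at least $4/5-1/10>1/2$.

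Now draw $W$ independently of the learning experiment, and use Step 1. Averaging over $W$, we find a fixed good $W$ for which the quantity

$$Y=\max\{|f(c)|:c\in J\cap W^\perp,\ c\ne0\}$$

satisfies

$$\Pr[Y\ge2^{-2d}]\ge2^{-j-1}/q'=1/\mathrm{poly}(n). \tag{7}$$

*Step 3: averaged data give no bias.* Suppose first that the learner receives $Mx_1,\dots,Mx_m$ with uniform $x_i$. Its input, and hence $Q$, is then independent of $M$. For $c\ne0$, the vector $(M^{-1})^{\mathsf T}c$ is uniform among the nonzero vectors. Parseval's identity gives

$$\mathbf E\,f(c)^2\le2\,\mathbf E\sum_zQ^\circ(z)^2\le2^{1-8d}.$$

By Markov's inequality and a union bound over $J$, we get $\Pr[Y\ge2^{-2d-1}]\le2^{3-3d}$.

Now draw the $x_i$ from $g_W$ instead. The likelihood ratio relative to the previous experiment is $\prod_ig_W(x_i)$. Its second moment is at most $(1+1/m)^m\le e$. By the Cauchy–Schwarz inequality, in this experiment

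$$\Pr[Y\ge2^{-2d-1}]\le(e\cdot2^{3-3d})^{1/2}=\mathrm{negl}(n). \tag{8}$$

*Step 4: the test.* Given a view modulo $W$, run the learner on the samples. For $c\in W^\perp$, the view determines the linear form $z\mapsto c\cdot M^{-1}z$. With $J$ as advice, we can therefore estimate every $f(c)$ that occurs in $Y$ to within $2^{-2d}/8$. By Hoeffding's inequality, $2^{O(d)}\mathrm{poly}(n)$ runs of the generator achieve this except with probability $2^{-n}$. Accept if some estimate exceeds $\tfrac34\cdot2^{-2d}$ in absolute value.

By (7) and (8), this test distinguishes $\mathrm{View}(g,W)$ from $\mathrm{View}(g_W,W)$ with inverse-polynomial advantage for infinitely many $n$. Since $d\le n^{\kappa'}$ and $\kappa'<\kappa$, its size is $2^{o(\lambda^\kappa)}$. This contradicts Lemma 6.

The final assertion of the theorem follows because $\mathrm{TV}(P_U,\mathcal U)=1/e+o(1)$ for typical $U$. ∎
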